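\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{restatetheorem}[1]
{\begingroup\def\thetheorem{\ref{#1}}\begin{theorem}}
{\end{theorem}\addtocounter{theorem}{-1}\endgroup}
\newcommand{\opt}{{\tt opt}}
\newcommand{\wel}{{\tt wel}}

\title{Sharp Constants for Improving Equilibria\\ in Urban Neighbourhood Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How little can a city spend and still rule out every bad equilibrium? In a non-atomic neighbourhood game with concave utilities, Gairing, Vetta and Zhao showed that an investment of $0.81\epsilon^2\cdot\opt$ secures welfare $\epsilon\cdot\opt$ at every Nash equilibrium, and they asked for the exact constant. We answer this question for continuous utilities. Suppose that the modified utilities must be single-peaked, as theirs are. Then for $\epsilon\le\frac16$ the constant can be lowered to $\frac12(1+\phi^{10})\approx0.50407$, where $\phi=\frac{\sqrt5-1}{2}$, and no smaller constant works as $\epsilon\to0$. For all $\epsilon\le1$ the constant $\frac58$ suffices. If the modified utilities need only be continuous, then welfare at least $\opt$ can be secured at arbitrarily small cost. Hence any positive lower bound requires a restriction on the investments.
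\end{abstract}

\section{Introduction}\label{sec:intro}

What does it cost to protect a city from the location choices of its own residents? People move to whichever neighbourhood suits them best, and ignore the effect on those they join or leave. In Schelling's bounded neighbourhood model~\cite{Sch71} the outcome can be a city in which some districts are packed, others are deserted, and nobody is well off.

Gairing, Vetta and Zhao~\cite{GVZ26} showed that a planner has considerable leverage here. The planner may alter the utility function of each neighbourhood, and pays for the area between the old and new functions. Their main theorem is that a budget of $0.81\epsilon^2\cdot\opt$ guarantees welfare $\epsilon\cdot\opt$ at every equilibrium, where $\opt$ is the optimal welfare before the investment. They also state a lower bound with constant $\frac18$, and pose the problem of closing the gap.

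We find that the answer depends on the shapes that the planner may use. Every modified utility in~\cite{GVZ26} is single-peaked. For this class, and for $\epsilon\le\frac16$, we show that the best constant is
\[
c^*=\frac{1+\phi^{10}}{2}=0.504065\ldots,\qquad\text{where }\phi=\frac{\sqrt5-1}{2}.
\]
The problem as stated in~\cite{GVZ26} places no restriction on shape. In that form we show that the infimum cost is zero, even when $\epsilon=1$.

Section~\ref{sec:model} gives the model and the precise statements, and Section~\ref{sec:background} reviews earlier work. We prove the upper bound in Section~\ref{sec:upper} and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:free} treats unrestricted investments, and Section~\ref{sec:conc} lists what remains open.

\section{The Urban Planning Game}\label{sec:model}

We use the non-atomic model of~\cite{GVZ26}. There are $n$ locations. Location $i$ has a capacity $u_i>0$ and a non-negative concave utility function $f_i$ on $[0,u_i]$, which we take to be continuous. The total population $N$ satisfies $\max_iu_i\le N\le\sum_iu_i$. Rescaling the population rescales cost and welfare alike, so we set $N=1$. An \emph{allocation} is a vector ${\bf x}$ with $0\le x_i\le u_i$ and $\sum_ix_i=1$. We write $\opt$ for the maximum of $\sum_ix_if_i(x_i)$ over all allocations, and assume $\opt>0$.

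\subsection{Investments and Equilibria}

An \emph{investment} replaces the $f_i$ by continuous non-negative functions $g_i$. Its \emph{cost} is $\sum_i\int_0^{u_i}|g_i-f_i|$. It is \emph{single-peaked} if every set $\{x:g_i(x)\ge s\}$ is an interval or empty.

After the investment, the welfare of an allocation is $\wel({\bf x})=\sum_ix_ig_i(x_i)$. The allocation is a \emph{Nash equilibrium} if $g_i(x_i)\ge g_j(x_j)$ whenever $x_i>0$ and $x_j<u_j$. An equilibrium always exists, since any maximiser of the potential $\sum_i\int_0^{x_i}g_i$ is one~\cite{BMW56}. An investment \emph{secures} $W$ if every equilibrium has welfare at least $W$.

The \emph{level} of an equilibrium is $\lambda=\min\{g_i(x_i):x_i>0\}$. A location that is not full has $g_i(x_i)\le\lambda$, with equality if it is occupied. Therefore
\begin{equation}\label{eq:level}
\wel({\bf x})=\lambda+\sum_{i:\,x_i=u_i}u_i\,(g_i(u_i)-\lambda),
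\end{equation}
and every term of the sum is non-negative.

\subsection{Why Shape Matters}\label{sec:shape}

The lower bound in~\cite[Theorem 2]{GVZ26} uses two locations of capacity $1$, with $f_1(x)=1-x$ and $f_2=0$. Its proof computes the cost of raising $f_1$ to a flat floor near $x=1$. Consider instead
\[
g_1(x)=\max\{1-x,\ 1-(1-x)/\eta\},\qquad g_2=0,
\]
for a small $\eta>0$. This costs at most $\eta/2$. As $g_1$ is positive everywhere, the only equilibrium is $(1,0)$, and its welfare is $1$. So that lower bound does not hold for arbitrary $g_i$.

The function $g_1$ has a second peak at full occupancy, which is at odds with the idea that crowding is harmful. Single-peakedness rules this out, while admitting all the investments used in~\cite{GVZ26}.

\subsection{Our Results}\label{sec:results}

Our main theorem lowers the constant $0.81$ using single-peaked investments only.

\begin{theorem}\label{thm:main}
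In every instance and for every $0<\epsilon\le\frac16$, some single-peaked investment of cost at most $c^*\epsilon^2\cdot\opt$ secures $\epsilon\cdot\opt$. For every $0<\epsilon\le1$, the same holds with $\frac58$ in place of $c^*$.
\end{theorem}

For instance, take $\epsilon=\frac1{10}$. The guaranteed welfare is then more than $19.8$ times the budget, compared with about $12.3$ times in~\cite{GVZ26}. The constant $c^*$ is best possible, even for a planner who may lower utilities as well as raise them.

\begin{theorem}\label{thm:lower}
For every $c<c^*$ and all sufficiently small $\epsilon>0$, there is an instance in which every single-peaked investment that secures $\epsilon\cdot\opt$ costs more than $c\,\epsilon^2\cdot\opt$.
\end{theorem}

Finally, the phenomenon of Section~\ref{sec:shape} occurs in every instance.

\begin{theorem}\label{thm:free}
Take any instance, and let $h=\max_i\max_xf_i(x)$. For every $\eta>0$ there is an investment of cost at most $\eta$, with $f_i\le g_i\le h$ for all $i$, under which every resident has utility $h$ at every equilibrium. In particular, it secures $\opt$.
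\end{theorem}

The investments of Theorem~\ref{thm:free} have many narrow peaks and are tuned to the exact size of the population. The theorem shows what the area cost permits, and is not meant as advice to a planner.

\section{Background and Earlier Work}\label{sec:background}

The bounded neighbourhood model is due to Schelling~\cite{Sch71}. Grauwin et al.~\cite{GBLJ09} analysed the version with a single population and density-dependent utilities. The investment problem was introduced in~\cite{GVZ26}, and we know of no earlier improvement of the bounds given there. We take three ideas from that paper: placing a floor under a utility function, bounding its cost by triangles, and filling locations in decreasing order of utility. Our floors differ in having two heights and in being allowed to stop short of capacity. The golden ratio also appears in~\cite{GVZ26}, where it balances two cases of the analysis. Here it comes from a worst-case instance.

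The game is a congestion game with singleton strategies, capacities and non-monotone payoffs. For monotone delays, Roughgarden and Tardos~\cite{RT02} bound the inefficiency of equilibria, and Bhaskar, Ligett and Schulman~\cite{BLS13} study how to spend a budget on improving edges. In those models the equilibrium cost is unique, whereas we must control many equilibria at once.

It is an old idea that a cheap promise can eliminate bad equilibria. It underlies the insurance scheme of Dybvig and Spatt~\cite{DS83} and the $k$-implementation of Monderer and Tennenholtz~\cite{MT04}. In those works the planner is charged only for the payments actually made. Here the whole area between $f_i$ and $g_i$ is charged, so their arguments do not give Theorem~\ref{thm:free}.

\section{Single-Peaked Investments at the Optimal Cost}\label{sec:upper}

\begin{restatetheorem}{thm:main}
In every instance and for every $0<\epsilon\le\frac16$, some single-peaked investment of cost at most $c^*\epsilon^2\cdot\opt$ secures $\epsilon\cdot\opt$. For every $0<\epsilon\le1$, the same holds with $\frac58$ in place of $c^*$.
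\end{restatetheorem}

Section~\ref{sec:flat} proves the bound $\frac58$. For the bound $c^*$, Section~\ref{sec:how} describes how to invest in a given set of locations, and Section~\ref{sec:where} chooses the set. We then compare two plans: one fills the chosen locations, and the other only keeps them from being underpopulated.

Fix an optimal allocation ${\bf y}$ and put $v_i=f_i(y_i)$. Order the locations so that $v_1\ge\dots\ge v_n$. Let $k$ be the least index with $u_1+\dots+u_k\ge1$, and let $F=\{1,\dots,k-1\}$. We write $u(A)=\sum_{i\in A}u_i$, $y(A)=\sum_{i\in A}y_i$ and $s^+=\max\{s,0\}$. By concavity, $f_i$ lies above the \emph{tent} joining $(0,0)$, $(y_i,v_i)$ and $(u_i,0)$.

\subsection{A First Bound: Flat Floors}\label{sec:flat}

Let $g_i=\max\{f_i,\tau_i\}$, as in~\cite{GVZ26}. This function is single-peaked. If $v_i>0$, comparison with the tent bounds its cost by $u_i\tau_i^2/(2v_i)$. At an equilibrium of level $\lambda$, every location with $\tau_i>\lambda$ is full. So, by~\eqref{eq:level}, for any numbers $0\le w_i\le u_i$ with $\sum_iw_i\le1$,
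\[
\wel({\bf x})\ge\lambda+\sum_iu_i(\tau_i-\lambda)^+\ge\sum_iw_i\tau_i .
\]
Let $Q=\sum_iw_i^2v_i/u_i$. If $Q>0$, the choice $\tau_i=\epsilon\,\opt\cdot w_iv_i/(u_iQ)$ secures $\epsilon\cdot\opt$ at cost at most $\epsilon^2\opt^2/(2Q)$.

Put $r_0=1-u(F)\le u_k$. Filling $F$ and placing $r_0$ at $k$ gives $Q_1=\sum_{i\in F}u_iv_i+r_0^2v_k/u_k$. Filling $k$ alone gives $Q_2=u_kv_k$. Moreover,
\[
\opt\le\sum_{i\in F}u_iv_i+r_0v_k=Q_1+v_kr_0\Big(1-\frac{r_0}{u_k}\Big)\le Q_1+\frac{Q_2}4 .
\]
Hence $\max\{Q_1,Q_2\}\ge\frac45\opt$, which proves the bound $\frac58$.

If $v_k=0$, or if $F$ is empty (so that $r_0=u_k=1$), then $Q_1\ge\opt$ and the constant is $\frac12<c^*$. From now on we assume that $\epsilon\le\frac16$, that $F\ne\emptyset$ and, after rescaling the utilities, that $v_k=1$. Set
\[
R=2c^*=1+\phi^{10},\qquad z=\max\{y_k,r_0\},\qquad Y=1-z,\qquad E=\sum_{i\in F}y_i(v_i-1).
\]
Then $\frac{128}{127}<R<\frac65$, and
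\[
0<z\le u_k,\qquad y(F)\le Y\le u(F)<1,\qquad \opt\le1+E .
\]
Location $k$ will always be made to hold $z$ residents, and $F$ must hold the other $Y$.

\subsection{How: Floors with Two Heights}\label{sec:how}

For $i\le k$ let $p_i=y_i/v_i$ and $q_i=(u_i-y_i)/v_i$. Given $0\le a\le b$ and $y_i\le t\le u_i$, the \emph{floor} $(a,b,t)$ equals $a$ on $[0,y_i)$ and $b$ on $[y_i,t]$. If $t<u_i$, it then falls linearly to $0$ at $u_i$. To apply the floor is to replace $f_i$ by the maximum of $f_i$ and the floor.

\begin{lemma}\label{lem:cost}
Let $0<b\le\ell\le v_i$. Applying the floor $(a,b,t)$ gives a continuous single-peaked function, at cost at most
\[
\frac12\,p_ia^2+\frac12\,b^2\Big(q_i-\frac{u_i-t}{\ell}\Big)^+.
\]
In particular, the cost is at most $\frac12(p_ia^2+q_ib^2)$, and it is at most $ta^2/(2v_i)$ when $a=b$.
\end{lemma}
\begin{proof}
The floor can jump only at $y_i$, where $f_i(y_i)=v_i\ge b$ hides the jump. For $s\le b$, the sets on which $f_i$ and the floor are at least $s$ are intervals containing $y_i$, so their union is an interval. For $s>b$ only $f_i$ matters. This gives continuity and single-peakedness.

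The region below the floor and above the tent consists of two triangles. The left one has height $a$ and base $ap_i$. The tent descends to height $b$ at $u_i-bq_i$, so the right one has height $b$ and base $(t-u_i+bq_i)^+$. The bound follows because $b\le\ell$. For the last claim take $\ell=v_i$.
\end{proof}

A \emph{plan} assigns floors $(a_i,b_i,t_i)$ to a set $I\subseteq\{1,\dots,k\}$, subject to
\[
\sum_{i\in I}t_i\ge1\qquad\text{and}\qquad b_i\le\tfrac52v_i\quad(i\in I).
\]
We call $W>0$ a \emph{yield} of the plan if
\[
\Psi(\lambda):=\lambda+\sum_{i\in I:\ t_i=u_i,\ a_i>\lambda}u_i(b_i-\lambda)\ \ge\ W\qquad\text{for all }\lambda\ge\min_{i\in I}a_i .
\]
All terms of this sum are positive, so we may omit any of them when bounding it from below.

To \emph{run} the plan, put $\kappa=\epsilon\,\opt/W$ and apply the floors $(\kappa a_i,\kappa b_i,t_i)$. We call $C\ge0$ a \emph{price} of the plan if running it costs at most $\kappa^2C/2$, provided that $\kappa b_i\le v_i$ for all $i\in I$. The \emph{value} of the plan is $2W-C$.

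\begin{lemma}\label{lem:plan}
Running a plan of value at least $(1+E)/R$ gives a single-peaked investment that secures $\epsilon\cdot\opt$ and costs at most $c^*\epsilon^2\cdot\opt$.
\end{lemma}
\begin{proof}
We have $2W\ge\opt/R$, so $\kappa\le2\epsilon R<\frac25$. Thus $\kappa b_i\le v_i$ and Lemma~\ref{lem:cost} applies. Since $C(2W-C)\le W^2$, the cost is at most
\[
\frac{\epsilon^2\opt^2\,C}{2W^2}\le\frac{\epsilon^2\opt^2}{2(2W-C)}\le\frac R2\,\epsilon^2\cdot\opt .
\]
Take an equilibrium, and write its level as $\kappa\lambda$. Suppose that $\lambda<\min_{i\in I}a_i$. Then each $i\in I$ is full or has $x_i>t_i$. As $\sum_{i\in I}t_i\ge1$, it follows that $x_i=t_i$ for all $i\in I$ and that nobody lives elsewhere. But then every resident has utility above $\kappa\lambda$, a contradiction.

So $\lambda\ge\min_{i\in I}a_i$. Each location counted in $\Psi(\lambda)$ is full and has utility at least $\kappa b_i$. By~\eqref{eq:level}, the welfare is at least $\kappa\Psi(\lambda)\ge\epsilon\cdot\opt$.
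\end{proof}

It remains to find a plan of value at least $(1+E)/R$. Take a non-empty set $S\subseteq F$ with $u(S)\ge Y$, and a number $\rho$ with $1\le\rho\le\min_{i\in S}v_i$. Write
\begin{equation}\label{eq:notation}
U=u(S),\quad r=1-U,\quad \Delta=U-Y=z-r,\quad m=y(S),\quad B=\sum_{i\in S}y_i(v_i-\rho).
\end{equation}
Note that $0<r\le z$. Our first family of plans fills $S$.

\begin{lemma}\label{lem:fill}
Let $0<L\le b\le\frac52\rho$ and $L\le\frac52$, and put $a=rL+Ub$. There is a plan of value at least
\[
2a-zL^2-\frac{a^2m+b^2(U-m)}{\rho}+(1+r)^2B .
\]
\end{lemma}
\begin{proof}
For $i\in S$ let $e_i=v_i-\rho$ and $s_i=(1+r)e_i$. Give $i$ the floor $(a+Us_i,\ b+s_i,\ u_i)$, and give $k$ the floor $(L,L,z)$. This is a plan, because $L\le a\le b$, $b+s_i\le\frac52v_i$ and $U+z\ge1$.

We claim that $W=a+\sum_{i\in S}u_is_i$ is a yield. If $L\le\lambda<a$, then
\[
\Psi(\lambda)\ge r\lambda+Ub+\sum_{i\in S}u_is_i\ge W .
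\]
Otherwise write $\lambda=a+U\theta$ with $\theta\ge0$. Each $i\in S$ with $s_i>\theta$ contributes $u_i(b+s_i-a-U\theta)\ge u_i(s_i-\theta)$. Hence
\[
\Psi(\lambda)\ge a+U\theta+\sum_{i\in S}u_i(s_i-\theta)^+\ge W .
\]

By Lemma~\ref{lem:cost}, location $k$ contributes at most $zL^2$ to the price. Location $i\in S$ contributes at most $p_i(a+Us_i)^2+q_i(b+s_i)^2$. As $v_i=\rho+e_i$ and $Us_i=(1-r^2)e_i$, the Cauchy--Schwarz inequality bounds this by
\[
y_i\Big(\frac{a^2}\rho+(1-r^2)^2e_i\Big)+(u_i-y_i)\Big(\frac{b^2}\rho+(1+r)^2e_i\Big).
\]
In the value $2W-C$, the coefficient of $e_i$ is therefore
\[
y_i\big(2+2r-(1-r^2)^2\big)+(u_i-y_i)(1-r^2)\ \ge\ (1+r)^2y_i .\qedhere
\]
\end{proof}

In particular, take $L=r/z$ and $b=\rho$. Since $a\le\rho$, we obtain a plan of value at least
\begin{equation}\label{eq:simple}
\frac{r^2}z+\rho U+(1+r)^2B\ =\ z+Y\rho+\Delta\Big(\rho-1-\frac rz\Big)+(1+r)^2B .
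\end{equation}

\subsection{Where: The Shortest Ample Prefix}\label{sec:where}

Call a non-empty set $A\subseteq F$ \emph{ample} if $u(A)\ge Y+E/4$.

First apply~\eqref{eq:simple} with $S=F$ and $\rho=1$, so that $B=E$. The value is at least $1+E+r(2E-\Delta/z)$. If $E\ge\frac12$, this is at least $1+E$ and we are done. If $F$ is not ample, then $E>4\Delta$. As $r+\Delta=z$, the value then falls short of $1+E$ by at most
\[
\frac{r\Delta}{z}(1-8z)^+\le\frac z4(1-8z)^+\le\frac1{128}.
\]
This also suffices, because $R>\frac{128}{127}$.

So assume that $E<\frac12$ and that $F$ is ample. For the rest of the section, $S=\{1,\dots,j\}$ is the shortest ample prefix, $\rho=v_j$, and we use the notation~\eqref{eq:notation}. The locations of $F\setminus S$ have $v_i\le\rho$, and $y(F)\le Y$. Hence
\begin{equation}\label{eq:bench}
1+E\le z+Y\rho+B .
\end{equation}
If $\rho\ge1+r/z$, then~\eqref{eq:simple} and~\eqref{eq:bench} finish the proof. We therefore assume that $\rho<1+r/z$. This gives $\rho<2$ and $\rho z<1+r$. Define
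\[
m^*=U\Big(1-\frac{\rho z}{1+r}\Big)>0,\qquad \bar m=\min\{m^*,Y\},\qquad \sigma=\frac1{z+\bar m/\rho},\qquad X=\frac{\sigma^2(\bar m-m)}\rho .
\]
Informally, $m^*$ is the value of $m$ at which our two plans tie when $B=0$. We have $\rho z+Y\ge1$, and $\rho z\ge r$ gives
\[
\rho z+m^*=U+\frac{2r\rho z}{1+r}\ge\frac{1+r^2}{1+r}\ge\frac45 .
\]
Thus $\sigma\le\frac54\rho\le\frac52$. The next lemma is the source of the constant.

\begin{lemma}\label{lem:golden}
$(z+\bar m/\rho)(z+Y\rho)\le R$.
\end{lemma}
\begin{proof}
Put $\tau=(1+r)(1-\bar m/U)$. The inequality $\bar m\le m^*$ says that $\rho\le\tau/z$. As $\bar m\le Y$, the product in the lemma is non-decreasing in $\rho$ for $\rho\ge1$ when $\bar m$ is held fixed. So it is at most $G(z)$, where
\[
G(\zeta)=\Big(1+\frac{\bar m}\tau\Big)\big(\zeta^2+(1-\zeta)\tau\big).
\]
The function $G$ is convex, and $r\le z\le\min\{\tau,1-\bar m\}$. It suffices to bound $G$ at the ends of this interval.

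For the left end, use $r^2+U\tau=1-(1+r)\bar m$ and $\tau\ge r$ to get
\[
G(r)=1-(1+r)\bar m+\bar m\Big(\frac{r^2}\tau+U\Big)\le1 .
\]
If the right end is $\tau$, then $G(\tau)=\tau+\bar m\le1$.

Otherwise the right end is $1-\bar m<\tau$, and
\[
G(1-\bar m)=1+\bar m\,\frac{(\tau-(1-\bar m))^2}{\tau}.
\]
Here $0<\tau-(1-\bar m)=r(1-2\bar m/U)$, so we may write $\bar m=s^2/2$ with $0\le s\le1$. By the AM--GM inequality,
\[
\tau=2+\bar m-U-\frac{2\bar m}U\le2+\frac{s^2}2-2s=\frac{(2-s)^2}2 .
\]
The expression for $G(1-\bar m)$ increases with $\tau$ when $\tau\ge1-\bar m$. Also $\frac12(2-s)^2-(1-\bar m)=(1-s)^2$. Hence
\[
G(1-\bar m)\le1+\Big(\frac{s(1-s)^2}{2-s}\Big)^2 .
\]
The only critical point of $s(1-s)^2/(2-s)$ in $(0,1)$ solves $s^2-3s+1=0$, so it is $s=\phi^2$. There $1-s=\phi$ and $2-s=1/\phi$, and the maximum is $\phi^5$.
\end{proof}

By Lemma~\ref{lem:golden} and~\eqref{eq:bench}, we have $\sigma+B\ge(1+E)/R$. So it is enough to find a plan of value at least $\sigma+B$. Here are the two candidates.

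\begin{lemma}\label{lem:tuned}
There is a plan of value at least
\[
\sigma+B+r(2+r)(B-X)-\frac{(1+r)^2\sigma^2(m^*-\bar m)}\rho .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:fill} with $L=\sigma r$ and $b=\sigma(1+r)$, which is allowed since $\sigma\le\frac54\rho\le\frac52$. Then $a=\sigma$. The definition of $m^*$ gives $(1+r)^2(U-m^*)/\rho=z(1-r^2)$. Consequently
\[
zr^2+\frac{m+(1+r)^2(U-m)}\rho=\frac1\sigma+\frac{r(2+r)(\bar m-m)}\rho+\frac{(1+r)^2(m^*-\bar m)}\rho .
\]
Multiply by $\sigma^2$ and subtract the result from $2\sigma+(1+r)^2B$.
\end{proof}

\begin{lemma}\label{lem:cover}
Either some plan has value at least $1+E$, or both of the following hold.
\begin{enumerate}
\item[(i)] Some plan has value at least $\sigma+X+\frac{\sigma}{2\rho}B$.
\item[(ii)] If $\{j\}$ is ample, then some plan has value at least $\sigma+X+B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A=S$ for (i) and $A=\{j\}$ for (ii), so that $A$ is ample. Put $V=1+E$ and $\ell=V/6\le\frac14$. When a plan is run, any height that is at most the yield is scaled to at most $\epsilon\cdot\opt\le\ell$. For such heights we may use Lemma~\ref{lem:cost} with this $\ell$. Let $t_i^0=u_i-\ell q_i$, and note that $t_i^0\ge y_i$.

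\medskip\noindent(1) Suppose that $\sum_{i\in A}t_i^0<Y$.

Choose $t_i\in[t_i^0,u_i]$ with $\sum_{i\in A}t_i=Y$. Give each $i\in A$ the floor $(V,V,t_i)$, and give $k$ the floor $(V,V,z)$. This plan has yield $V$. Let $D=u(A)-Y\ge E/4$. As $p_i+q_i\le u_i$, its price is at most
\[
V^2\Big(z+u(A)-\frac D\ell\Big)=V\big(V-(6-V)D\big)\le V(V-4D)\le V .
\]
So its value is at least $V=1+E$.

\medskip\noindent(2) Suppose that $\sum_{i\in A}t_i^0\ge Y$.

Let $H=\{i\in S:v_i\ge2\sigma\}$. Use the floor $(v_i,v_i,u_i)$ for $i\in H$, the floor $(\sigma,\sigma,t_i^0)$ for $i\in A\setminus H$, and the floor $(\sigma,\sigma,z)$ for $k$. We have $\Psi(\lambda)\ge\lambda+\sum_{i\in H}u_i(v_i-\lambda)$, and the right side increases with $\lambda$. So $\sigma+\sum_{i\in H}u_i(v_i-\sigma)$ is a yield. The price is at most
\[
\sigma^2z+\sigma^2\sum_{i\in A\setminus H}p_i+\sum_{i\in H}u_iv_i .
\]
Since $2\sigma-\sigma^2(z+m/\rho)=\sigma+X$ and $u_i\ge y_i$, the value is at least $\sigma+X+\sum_{i\in S}y_i\gamma_i$, where
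\[
\gamma_i=\begin{cases}\sigma^2/\rho-\sigma^2/v_i&\text{if }i\in A\setminus H,\\ \sigma^2/\rho+(v_i-2\sigma)^+&\text{otherwise.}\end{cases}
\]
In the second case $\gamma_i\ge v_i-\rho$, because $\sigma^2/\rho+\rho\ge2\sigma$. In the first case $v_i<2\sigma$, so $\gamma_i\ge\frac\sigma{2\rho}(v_i-\rho)$. As $\frac\sigma{2\rho}\le1$, this proves (i). If $A=\{j\}$, the first case can arise only for $i=j$, where $\gamma_j=0=v_j-\rho$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:plan}, we may assume that (i) and (ii) of Lemma~\ref{lem:cover} hold. We show that some plan has value at least $\sigma+B$.

Suppose first that $m^*\le Y$, so that $\bar m=m^*$. If $X\le B$ use Lemma~\ref{lem:tuned}, and otherwise use (i).

Now suppose that $m^*>Y$. Then $\bar m=Y\ge m$, so $X\ge0$. If $\{j\}$ is ample, use (ii). If it is not, then $j\ge2$ and $\{1,\dots,j-1\}$ is not ample either. Hence $U<2Y+E/2$. Expanding the definition of $m^*$ gives
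\begin{equation}\label{eq:identity}
(1+r)(m^*-Y)=r(U-2Y)-(\rho-1)zU .
\end{equation}
The left side is positive, so $Y<U/2<\frac12$. As $\rho<2$, it follows that $\sigma\le1/(1-Y/2)<\frac43$. Next use $zU\ge rY$ in~\eqref{eq:identity}, followed by~\eqref{eq:bench}:
\[
(1+r)(m^*-Y)\le r\Big(\frac E2-(\rho-1)Y\Big)\le\frac{rB}2 .
\]
If $B-X\le\frac\sigma{2\rho}B$, use (i). Otherwise the value in Lemma~\ref{lem:tuned} is at least
\[
\sigma+B+\frac{r\sigma B}{2\rho}\big(2+r-\sigma(1+r)\big),
\]
and the last term is non-negative because $\sigma<\frac43$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{restatetheorem}{thm:lower}
For every $c<c^*$ and all sufficiently small $\epsilon>0$, there is an instance in which every single-peaked investment that secures $\epsilon\cdot\opt$ costs more than $c\,\epsilon^2\cdot\opt$.
\end{restatetheorem}

The instance realises equality in Lemma~\ref{lem:golden}. It has two \emph{inner} locations. For $i=1,2$, the function $f_i$ is the tent joining $(0,0)$, $(y_i,v_i)$ and $(u_i,0)$, and we again write $p_i=y_i/v_i$ and $q_i=(u_i-y_i)/v_i$. The parameters are
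\begin{align*}
y_1&=\phi^4/2, & v_1&=1/(2\phi^2y_2)\approx1.412, & u_1&=\phi^2,\\
y_2&=1-y_1, & v_2&=1, & u_2&=p_1+p_2\approx0.979 .
\end{align*}
There are also $\lceil\epsilon^{-2}\rceil$ \emph{outer} locations, each with capacity $1$ and utility $f(x)=x$.

We have $q_1=\phi^3p_2$ and $q_2=p_1$. Since $1-u_1=\phi$ and $\phi+\phi^2=1$, this gives
\begin{equation}\label{eq:tie}
\frac{u_i^2}{q_i}+\frac{(1-u_i)^2}{p_{3-i}}\le\frac1{p_{3-i}}\qquad(i=1,2).
\end{equation}
Also $1\le y_1v_1+y_2\le\opt\le v_1$. Using $y_2v_1=1/(2\phi^2)$ and $y_2v_1-y_2=\phi^2$, we get
\begin{equation}\label{eq:ratio}
(p_1+p_2)\,\opt\ \ge\ 1+y_1\frac{(y_2v_1-y_2)^2}{y_2v_1}\ =\ 1+\phi^{10}.
\end{equation}

Fix $0<\gamma<\frac14$ and put $W=\epsilon\cdot\opt$. Asymptotic notation refers to $\epsilon\to0$ with $\gamma$ fixed, and is uniform over investments. Take a single-peaked investment that secures $W$, and let $K$ be twice its cost. We will show that
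\begin{equation}\label{eq:goal}
K\ge(p_1+p_2)(1-2\gamma)^2W^2 .
\end{equation}
As $p_1+p_2<1$, we may assume that $K\le W^2$.

Each $f_i$ is at least $\frac34$ on an interval of length at least $\frac1{12}$. For small $\epsilon$, that interval contains a point $\xi_i$ with $g_i(\xi_i)\ge\frac12$. Single-peakedness then gives, for every $x$,
\begin{equation}\label{eq:between}
g_i\ge\min\{g_i(x),\tfrac12\}\quad\text{between $x$ and $\xi_i$.}
\end{equation}
For $i=1,2$ let $a_i=g_i(0)$ and $b_i=g_i(u_i)$. Let $a_0$ be the largest value of $g(0)$ among the outer locations. By~\eqref{eq:between}, the investment contains a triangle at each of these endpoints. Hence all five numbers are $O(W)$, and
\begin{equation}\label{eq:K}
K\ge a_0^2+\sum_{i=1,2}(p_ia_i^2+q_ib_i^2).
\end{equation}
Let $L_i=\max\{a_0,a_{3-i}\}$ for $i=1,2$. Let $L_0=\max\{a_0,a_1,a_2\}$, and set $u_0=b_0=0$.

\begin{lemma}\label{lem:necessary}
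For small $\epsilon$ and each $i\in\{0,1,2\}$,
\[
(1-u_i)L_i+u_i\max\{b_i,L_i\}\ge(1-2\gamma)W .
\]
\end{lemma}
\begin{proof}
We construct an equilibrium in which location $i$ is full or nearly full and everyone else is spread thinly over outer locations. For $i=0$ only outer locations are used. Put
\[
\lambda_1=L_i+\gamma W,\qquad\lambda_2=(1+\gamma)\lambda_1,\qquad\delta=\frac{\gamma^2W}3,\qquad\nu=\Big\lfloor\frac{1-u_i}{\lambda_1+\delta}\Big\rfloor .
\]
At most $K/\delta^2\le9/\gamma^4$ outer locations have cost above $\delta^2/2$, and $\nu\le1/(\gamma\epsilon)$. So we can select $\nu$ outer locations, each of cost at most $\delta^2/2$. Let $\lambda\in[\lambda_1,\lambda_2]$, and note that $\lambda=O(W)$.

For a selected location with utility $g$ and point $\xi$, consider the set $\{x\le\xi:g(x)=\lambda\}$. It is non-empty, as $g(0)<\lambda<g(\xi)$. If $x$ belongs to it, then by~\eqref{eq:between} we have $g\le\lambda$ on $[0,x]$ and $g\ge\lambda$ on $[x,\xi]$. So the set is a closed interval. Moreover, the location has cost at least $(x-\lambda)^2/2$, whence $|x-\lambda|\le\delta$.

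If $i\ne0$, associate with location $i$ the set $\{x\ge\xi_i:g_i(x)=\lambda\}$ when $\lambda\ge b_i$, and the set $\{u_i\}$ when $\lambda<b_i$. This too is a non-empty closed interval. If it contains $x<u_i$, then $g_i\le\lambda$ on $[x,u_i]$. Thus $\int_x^{u_i}f_i\le\lambda+K/2$, and so $x=u_i-o(1)$.

Let $Z(\lambda)$ be the Minkowski sum of all these intervals. It is a compact interval, and the map $\lambda\mapsto Z(\lambda)$ has a closed graph. Every point of $Z(\lambda_1)$ is at most $u_i+\nu(\lambda_1+\delta)\le1$. Since $\delta\le\gamma\lambda_1/3$, we have $\lambda_2-\delta\ge(1+\gamma/4)(\lambda_1+\delta)$. So every point of $Z(\lambda_2)$ is at least
\[
u_i+(1+\gamma/4)(1-u_i)-o(1)>1 .
\]
The sets $\{\lambda:\min Z(\lambda)\le1\}$ and $\{\lambda:\max Z(\lambda)\ge1\}$ are therefore closed and non-empty, and they cover $[\lambda_1,\lambda_2]$. Hence they meet, and $1\in Z(\lambda)$ for some $\lambda$.

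Choose populations from these intervals with sum $1$, and leave all other locations empty. The empty locations offer at most $L_i<\lambda$. Every resident has utility $\lambda$, except that location $i$ may be full with utility $b_i>\lambda$. So this allocation is an equilibrium, and
\[
W\le(1-u_i)\lambda+u_i\max\{b_i,\lambda\}\le(1+\gamma)\big((1-u_i)L_i+u_i\max\{b_i,L_i\}+\gamma W\big).
\]
The lemma follows, since $1/(1+\gamma)-\gamma\ge1-2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $W'=(1-2\gamma)W$. By Lemma~\ref{lem:necessary} with $i=0$, one of $a_0,a_1,a_2$ is at least $W'$. If $a_0\ge W'$, then~\eqref{eq:K} gives~\eqref{eq:goal}.

Suppose instead that $a_i\ge W'$ for some $i\in\{1,2\}$. As $p_{3-i}\le1$, inequality~\eqref{eq:K} gives
\[
K\ge p_iW'^2+p_{3-i}L_i^2+q_ib_i^2 .
\]
By Lemma~\ref{lem:necessary}, either $L_i\ge W'$ or $(1-u_i)L_i+u_ib_i\ge W'$. In both cases $p_{3-i}L_i^2+q_ib_i^2\ge p_{3-i}W'^2$; in the second this follows from~\eqref{eq:tie} and the Cauchy--Schwarz inequality. This proves~\eqref{eq:goal}.

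By~\eqref{eq:ratio}, the cost is at least $(1-2\gamma)^2c^*\epsilon^2\cdot\opt$. It remains to choose $\gamma$ with $(1-2\gamma)^2c^*>c$.
\end{proof}

\section{Unrestricted Investments Are Almost Free}\label{sec:free}

\begin{restatetheorem}{thm:free}
Take any instance, and let $h=\max_i\max_xf_i(x)$. For every $\eta>0$ there is an investment of cost at most $\eta$, with $f_i\le g_i\le h$ for all $i$, under which every resident has utility $h$ at every equilibrium. In particular, it secures $\opt$.
\end{restatetheorem}

We turn each $f_i$ into a staircase and erect a narrow peak of height $h$ at each point of a fine grid. The widths of the peaks are chosen so that the populations at a level below $h$ cannot add up to $1$. Concavity is not used.

\begin{proof}
Write $\|s\|$ for the distance from $s$ to the nearest integer, and fix $0<\delta<\frac14$. Choose pairwise disjoint, non-empty finite sets $D_1,\dots,D_n\subset(0,h)$ such that $D_i\cup\{h\}$ meets $[t,t+\delta]$ for every $i$ and every $t\in[0,h]$. Give each $a\in\bigcup_iD_i$ a width $w(a)\in(0,\delta]$ so that
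\[
w(a)\le\frac{w(a')}{2n}\qquad\text{whenever }a<a'.
\]
Let $w_0=\frac1n\min_aw(a)$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large integers $M$ with $\|Mu_i\|\le w_0$ for all $i$. Take one so large that each $f_i$ varies by at most $\delta$ on every interval of length $1/M$.

Cut $[0,u_i]$ at the multiples of $1/M$. If the last cell is shorter than $1/M$, put $g_i=h$ on it. For each complete cell, let its \emph{base} $a$ be the least element of $D_i\cup\{h\}$ that is at least the maximum of $f_i$ on the cell. If $a=h$, put $g_i=h$ on the cell. Otherwise put
\[
g_i(x)=\begin{cases}h&\text{if }\|Mx\|\le w(a),\\ a&\text{if }\|Mx\|\ge2w(a),\end{cases}
\]
and interpolate linearly in between. Then $g_i$ is continuous, $f_i\le g_i\le h$, and $g_i(0)=g_i(u_i)=h$. On a complete cell we have $g_i-f_i\le2\delta$, except on a fraction at most $4\delta$ of the cell. The cost is thus at most
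\[
(2+4h)\,\delta\sum_iu_i+\frac{nh}M,
\]
which is at most $\eta$ when $\delta$ is small and $M$ is large.

Suppose that an equilibrium ${\bf x}$ has level $\lambda<h$. Let $J$ be the set of locations that are not full. Full locations give utility $h$, so $J$ is non-empty. Each $i\in J$ has $g_i(x_i)\le\lambda<g_i(0)$. It is therefore occupied, and $g_i(x_i)=\lambda$. So $x_i$ lies in a cell whose base $a_i\in D_i$ is at most $\lambda$. These bases are distinct; let $a_j$ be the largest.

Since $g_j(x_j)<h$, we have $\|Mx_j\|>w(a_j)$. Any other $i\in J$ has $g_i(x_i)=\lambda>a_i$, so $\|Mx_i\|<2w(a_i)\le w(a_j)/n$. A full location has $\|Mx_i\|\le w_0\le w(a_j)/n$. But $\sum_iMx_i=M$ is an integer, so
\[
\|Mx_j\|\le\sum_{i\ne j}\|Mx_i\|\le\frac{n-1}n\,w(a_j),
\]
a contradiction. Hence every equilibrium has level $h$, and its welfare is $h\ge\opt$.
\end{proof}

\section{Conclusion}\label{sec:conc}

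In the non-atomic model, the constant asked for in~\cite{GVZ26} is $\frac12(1+\phi^{10})$ for single-peaked investments and $\epsilon\le\frac16$. It is $0$, as an infimum, for arbitrary continuous investments. Two questions remain. For $\frac16<\epsilon\le1$ our single-peaked bound is only $\frac58$; does $c^*$ suffice there too? And what is the best constant for unrestricted investments when the planner knows the population only approximately, so that the construction of Section~\ref{sec:free} is unavailable?

\end{document}
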